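\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf On the Optimal Rate of Consensus with Arbitrary Compression over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast linear methods can average over a static directed network when every message is compressed with ratio $\omega$. For mixing matrices whose powers converge as $C(1-\delta)^t$, Toghani and Uribe proved a rate quadratic in $\omega\delta$ and conjectured a linear one. We prove this conjecture: their algorithm converges at rate $1-\Omega(\omega\delta/(1+\ln C))$. No stepsize removes the logarithm. We then add local noise shaping and obtain the rate $1-\Omega(\omega\min\{\delta,\sqrt{\delta/(1+\ln\bar C)}\})$, where $\bar C$ is the mixing constant in the equilibrium norm. For $\omega,\delta\le1/2$, this is optimal up to absolute constants among all linear protocols, including those with unbounded memory and time-varying coefficients. Finally, for stochastic optimization, we remove the bounded gradient assumption and reduce the network factor from $C^4/\delta^4$ to $(1+\ln C)^2/\delta^2$.
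\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents that communicate over a directed network and jointly solve
\begin{align}\label{eq:opt}
f^\star:=\min_{\m x\in\mathbb R^d}\Big[f(\m x):=\frac1n\sum_{i=1}^n f_i(\m x)\Big],\qquad f_i(\m x):=\E_{\xi_i}\tilde f_i(\m x,\xi_i),
\end{align}
where only agent $i$ can sample $\xi_i$. The basic instance, $f_i(\m x)=\|\m x-\m x_i(0)\|^2$, is average consensus. Push-sum~\cite{kempe} solves it at rate $1-\delta$, where $\delta$ is the spectral gap, but transmits full vectors.

On undirected graphs, CHOCO-Gossip~\cite{choco} accepts any compression ratio $\omega$ and has rate $1-\Omega(\omega\delta^2)$. Zhang et al.~\cite{zhang} sharpened this to $1-\Omega(\omega\delta)$, and Yang et al.~\cite{yang} recently obtained an accelerated rate. These analyses use the symmetry of the mixing matrix. Compressed stochastic optimization has advanced in parallel~\cite{motef,cedef}. Lower bounds are known for compression with a server~\cite{huang} and for directed networks without compression~\cite{liang}.

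On directed graphs, Taheri et al.~\cite{taheri} require $\omega$ to be close to $1$. Compressed push-pull methods~\cite{song,liao} converge linearly, but do not identify the best dependence on $\omega$ and $\delta$. The closest work is that of Toghani and Uribe~\cite{tu}, who allow every $\omega\in(0,1]$ and prove the rate
\begin{align}\label{eq:old}
1-\frac{\omega^2\delta^2}{16\beta\delta+8\beta^2C+8\omega\delta^2},
\end{align}
with the network constants $C,\beta$ defined below. They conjecture that the dependence on $\omega\delta$ is linear, and they leave open the removal of bounded gradients. \textit{Our goal is to settle both questions and to find the best rate that a linear protocol can guarantee.}

Our contributions are the following:
\begin{itemize}
\item We prove the conjecture for the algorithm of~\cite{tu}, with a stepsize that does not depend on the network. The remaining factor $1+\ln C$ is necessary for every stepsize.
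\item We give a noise-shaped algorithm with the same communication per round, and prove that its rate is optimal among all linear protocols.
\item We improve the guarantees of~\cite{tu} for strongly convex, convex, and non-convex objectives, without bounded gradients.
\end{itemize}

We borrow several tools. Small-gain arguments were used for decentralized optimization in~\cite{diging}, and interpolation between weighted norms is due to Stein and Weiss~\cite{sw}. High-order noise shaping comes from sigma-delta quantization~\cite{gunturk}, and our anchor variable resembles elastic averaging~\cite{easgd}. The hard network is a signed variant of digraphs on permutations~\cite{bff}. Bounding a product of unstable eigenvalues by a signal-to-noise ratio is an idea from networked control~\cite{bmf}.

Section~\ref{sec:setup} gives the model, the algorithm, and an overview of the results. Section~\ref{sec:analysis} contains the statements and proofs, and Section~\ref{sec:conclusion} lists the remaining questions.

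\noindent\textbf{Notation:} Vectors and matrices are bold. The matrix $\m X$ has rows $\m x_i^\top$, their mean is $\bar{\m x}^\top$, and $\bar{\m X}=\one\bar{\m x}^\top$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $\tilde\omega=\sqrt{1-\omega}$ and $\ln^+x=\max\{\ln x,0\}$.

\section{Problem Setup, Algorithm, \& Results}\label{sec:setup}

\noindent\textbf{$\diamond$ Communication Network:} The graph is fixed and strongly connected. The mixing matrix $\m W$ is nonnegative and column stochastic, and $\m W_{ij}>0$ only if $j=i$ or $j$ can send to $i$. As in~\cite{tu}, there are a stochastic vector $\vphi$ and constants $\delta,\kappa\in(0,1]$, $C\ge1$ such that, for all $t\ge0$ and all $i$,
\begin{align}\label{eq:mix}
\m W\vphi=\vphi,\qquad[\m W^t\one]_i\ge\kappa,\qquad\|\m W^t-\vphi\one^\top\|\le C(1-\delta)^t.
\end{align}
Let $\beta=\|\m W-\m I\|$, $\m J=\m I-\vphi\one^\top$, and $\vpi=n\vphi$, so that $\kappa\le\pi_i\le n$. For $\theta\in[0,1]$, define
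\[
\|\m X\|_\theta^2=\sum_{i=1}^n\pi_i^{\theta-1}\|\m x_i\|^2,
\]
and use the same symbol for the induced operator norm. The choice $\theta=1$ is unweighted, and $\theta=0$ gives the equilibrium norm used in~\cite{liang}. Let $\bar C\ge1$ satisfy
\begin{align}\label{eq:mix0}
\|\m W^t\m J\|_0\le\bar C(1-\delta)^t\qquad\text{for all }t\ge0.
\end{align}
One can always take $\bar C=C\sqrt{\max_i\phi_i/\min_i\phi_i}$, which equals $C$ when $\m W$ is doubly stochastic. Put
\[
\ell=1+\ln C,\qquad\bar\ell=1+\ln\bar C,\qquad\delta_\star=\min\Big\{\delta,\sqrt{\delta/\bar\ell}\Big\}.
\]

\noindent\textbf{$\diamond$ Compression Operator:} Conditionally on the past, each call to the compressor satisfies
\begin{align}\label{eq:Q}
\E\|Q(\m x)-\m x\|^2\le(1-\omega)\|\m x\|^2\qquad\text{for all }\m x\in\mathbb R^d.
\end{align}
The operator may be biased, and it may vary with the agent and the round. Our lower bounds use this freedom, with deterministic operators.

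\noindent\textbf{$\diamond$ Algorithm:} In Algorithm~\ref{alg}, each agent sends one compressed vector and one scalar per round. It also keeps two kinds of private variables. The filters $\m h_{i,r}$ suppress the slowly varying part of its compression error. The anchor $\m p_i$ damps oscillations, so that only this suppressed part can be strongly amplified by the network.

\begin{algorithm}[t]
\caption{Compressed Push-Sum with Noise Shaping}\label{alg}
\textbf{input:} $\m x_i(0)$, stepsizes $\gamma,\eta$, filter order $k\ge0$, anchor weight $\alpha\ge0$.
\begin{algorithmic}[1]
\STATE $\hat{\m x}_i(0):=\m 0$, $\m h_{i,1}(0):=\dots:=\m h_{i,k}(0):=\m 0$, $\m p_i(0):=\m x_i(0)$, $y_i(0):=1$
\FOR{$t=0,1,\dots$, at every agent $i$}
\STATE $\m v_i(t):=\m x_i(t)-\hat{\m x}_i(t)+\sum_{r=1}^k\m h_{i,r}(t)$, \quad $\m q_i(t):=Q(\m v_i(t))$, \quad $\m e_i(t):=\m q_i(t)-\m v_i(t)$
\STATE send $(\m q_i(t),y_i(t))$ to the out-neighbors
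\STATE $\hat{\m x}_j(t{+}1):=\hat{\m x}_j(t)+\m q_j(t)$ for $j=i$ and all in-neighbors $j$
\STATE $\m h_{i,r}(t{+}1):=\m h_{i,r}(t)-\frac\gamma k\big(\m e_i(t)+\m h_{i,1}(t)+\dots+\m h_{i,r}(t)\big)$ for $1\le r\le k$
\STATE $\m u_i(t{+}1):=\m x_i(t)+\gamma\big(\sum_j\m W_{ij}\hat{\m x}_j(t{+}1)-\hat{\m x}_i(t{+}1)\big)-\gamma\alpha(\m x_i(t)-\m p_i(t))$
\STATE $y_i(t{+}1):=\sum_j\m W_{ij}y_j(t)$, \quad $\m z_i(t{+}1):=\m u_i(t{+}1)/y_i(t{+}1)$
\STATE Option I (consensus): $\m d_i(t{+}1):=\m 0$\\
Option II (optimization): $\m d_i(t{+}1):=-\eta\nabla\tilde f_i(\m z_i(t{+}1),\xi_{i,t+1})$
\STATE $\m x_i(t{+}1):=\m u_i(t{+}1)+\m d_i(t{+}1)$, \quad $\m p_i(t{+}1):=\m p_i(t)+\gamma\alpha(\m x_i(t)-\m p_i(t))+\m d_i(t{+}1)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use $\gamma=\omega/32$ and one of two settings, in which $\theta$ and $\Gamma$ serve only the analysis:
\begin{align*}
\textit{plain:}&&\epsilon&=\frac{\delta}{4\ell},&k&=0,&\alpha&=0,&\theta&=\frac1{2\ell},&\Gamma&=\frac{840\ell}{\omega\delta};\\
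\textit{shaped:}&&\epsilon&=\frac{\delta_\star}{24},&k&=\Big\lceil\frac{4\epsilon\bar\ell}{\delta}\Big\rceil,&\alpha&=2\epsilon,&\theta&=0,&\Gamma&=\frac{9\bar C}{\omega\epsilon^2}.
\end{align*}
With $k=\alpha=0$, Algorithm~\ref{alg} is exactly the matrix recursion analyzed in~\cite{tu}. The shaped setting stores at most $1+\lceil\bar\ell/6\rceil$ additional vectors per agent.

\noindent\textbf{$\diamond$ Assumptions \& Highlights of the Results:} Table~\ref{tab} compares the consensus rates. Out-degree weights have $\beta\ge1/2$, and then the plain setting already improves the gap in~\eqref{eq:old} by a factor of order at least $C/(\omega\delta\ell)$. On the directed ring, the time constant drops from order $n^4/\omega^2$ to order $n^2/\omega$.

\begin{table}[t]
\centering
\caption{Order of $1-\rho$ for consensus error $O(\rho^t)$ after $t$ communication rounds.}\label{tab}
\begin{tabular}{lccc}\toprule
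Algorithm&Directed&valid $\omega$&$1-\rho$\\\midrule
Koloskova et al.~\cite{choco}&no&$(0,1]$&$\omega\delta^2$\\
Zhang et al.~\cite{zhang}&no&$(0,1]$&$\omega\delta$\\
Yang et al.~\cite{yang}&no&$(0,1]$&$\omega\sqrt\delta/\ln(e/\delta)$\\
Taheri et al.~\cite{taheri}&yes&$1-O(\delta^2)$&$\delta$\\
Toghani and Uribe~\cite{tu}, for $\beta=\Theta(1)$&yes&$(0,1]$&$\omega^2\delta^2/C$\\\midrule
This work, plain (tight by Theorem~\ref{thm:plain})&yes&$(0,1]$&$\omega\delta/\ell$\\
This work, shaped (optimal by Theorem~\ref{thm:lower})&yes&$(0,1]$&$\omega\delta_\star$\\\bottomrule
\end{tabular}
\end{table}

Optimality refers to the following class on doubly stochastic networks, where $y_i(t)=1$ throughout. A \textit{linear protocol} with $T$ rounds forms
\begin{align}\label{eq:linear}
\m V_t=a_t\m X(0)+\sum_{j=1}^{t-1}(b_{tj}\m I+c_{tj}\m W)\m M_j,\qquad t=1,\dots,T+1.
\end{align}
It transmits the row-wise compression $\m M_t=Q(\m V_t)$ for $t\le T$ and outputs $\m V_{T+1}$. The real coefficients may depend arbitrarily on $T$, $\m W$, and $\omega$. This class contains Algorithm~\ref{alg} with Option I, and it allows error feedback, momentum, and repeated compression~\cite{huang,yang}.

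Only the optimization results need further assumptions.
\begin{assumption}[Bounded Variance]\label{as:var}
Given the past, the stochastic gradients are independent across agents, unbiased, and have variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Convexity]\label{as:cvx}
Every $f_i$ is $\mu$-strongly convex, where $\mu=0$ is allowed, and $f$ has a minimizer $\m x^\star$. We put $\zeta_\star^2=\frac1n\sum_i\|\nabla f_i(\m x^\star)\|^2$.
\end{assumption}
\begin{assumption}[Heterogeneity, Non-Convex Case Only]\label{as:het}
For all $\m x$, $\frac1n\sum_i\|\nabla f_i(\m x)-\nabla f(\m x)\|^2\le\zeta^2$.
\end{assumption}

\section{Convergence Analysis}\label{sec:analysis}

We begin by trading part of the spectral gap for a smaller mixing constant.

\begin{proposition}\label{prop:norm}
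For all $\theta\in[0,1]$ and $t\ge0$,
\[
\|\m W^t\m J\|_\theta\le C^\theta(1-\theta\delta)^t,\qquad\|\m W^t\m J\|_0\le\bar C^\theta(1-\theta\delta)^t.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Cauchy--Schwarz and $\m W\vpi=\vpi$ give $|[\m W\m x]_i|^2/\pi_i\le\sum_j\m W_{ij}|x_j|^2/\pi_j$. Summing over $i$ shows $\|\m W\|_0\le1$. In this norm $\m J$ is an orthogonal projection, so $\|\m W^t\m J\|_0\le1$.

Apply the three-lines theorem to $u\mapsto\operatorname{diag}(\vpi)^{(u-1)/2}\m W^t\m J\operatorname{diag}(\vpi)^{(1-u)/2}$ on $0\le\operatorname{Re}u\le1$. It gives $\|\m W^t\m J\|_\theta\le(C(1-\delta)^t)^\theta$. For the second claim, use~\eqref{eq:mix0} and $\min\{1,x\}\le x^\theta$. In both cases, finish with $(1-\delta)^\theta\le1-\theta\delta$.
\end{proof}

These norms only reweight the agents, so~\eqref{eq:Q} holds in each of them with the same $\omega$. This lets us bound the effect of compression along the whole trajectory.

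\begin{lemma}\label{lem:gain}
Take either setting and $\rho\in[1-\gamma\epsilon,1]$. For a sequence of random matrices, let $\tn{\m A}^2=\sum_{t\ge0}\rho^{-2t}\E\|\m A(t)\|_\theta^2$. Put $\m D(0)=\m X(0)$. For arbitrary inputs $\m D(1),\m D(2),\dots$, Algorithm~\ref{alg} satisfies
\[
\tn{\m J\m X}\le\Gamma\,\tn{\m D}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
\textit{Step 1: transfer functions.} Identify a sequence $\m A$ with the formal series $\sum_t\m A(t)z^{-t}$, and define
\[
s=\frac{z-1}\gamma,\quad\psi=\frac s{s+1/k},\quad w=1+s+\frac{\alpha s}{s+\alpha},\quad
\m R=\sum_{t\ge0}\frac{\m W^t\m J}{w^{t+1}},\quad\m K=(\m I-\m W)\m R.
\]
In the plain setting, read $\psi^k=1$ and $w=1+s$.

By induction on $r$, the filter update gives $\m E+\m H_1+\dots+\m H_r=\psi^r\m E$. Hence $z\hat{\m X}=\m X+\psi^k\m E$. With $\m\Sigma=z\m D/(z-1)$, the other updates read
\[
s(\m X-\m\Sigma)=(\m W-\m I)(\m X+\psi^k\m E)-\alpha(\m X-\m P),\qquad s(\m P-\m\Sigma)=\alpha(\m X-\m P).
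\]
The second equation gives $\m X-\m P=\frac s{s+\alpha}(\m X-\m\Sigma)$. The first then gives $\m X=\m\Sigma-\m K(\m\Sigma+\psi^k\m E)$. Since $\m K=\m J-(w-1)\m R$ and $\m V=\m X-\hat{\m X}+(\psi^k-1)\m E$, we obtain
\begin{align}
\m V&=(\m I-\m K)\m D-z^{-1}(\m I+\gamma\m G)\m E,\qquad\m G:=s\psi^k\m K-s(\psi^k-1)\m I,\label{eq:V}\\
\m J\m X&=\frac{z(w-1)}{\gamma s}\m R\m D-\psi^k\m K\m E.\label{eq:JX}
\end{align}

\textit{Step 2: two estimates.} From now on, $|z|\ge1-\gamma\epsilon$. Squaring gives $2\operatorname{Re}s\ge-2\epsilon-\gamma|s|^2$, and $\gamma(s+b)=z-(1-\gamma b)$. Thus, for $0\le b\le1/\gamma$,
\begin{align}\label{eq:geom}
|s+b|\ge b-\epsilon,\qquad|s+b|^2\ge b(b-2\epsilon)+(1-\gamma b)|s|^2.
\end{align}
Next, suppose $\|\m W^t\m J\|_\theta\le M\lambda^t$ for all $t$, where $\lambda\le1$ and $|w|>\lambda$. Using $w\m K=\m J-(w-1)\sum_{t\ge1}w^{-t}\m W^t\m J$, we get
\[
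\|\m R\|_\theta\le\frac M{|w|-\lambda},\qquad\|\m K\|_\theta\le\frac M{|w|}\Big(1+\frac{|w-1|}{|w|-\lambda}\Big).
\]
Because $|w|^2-\lambda^2\le2|w|(|w|-\lambda)$, it follows that
\begin{align}\label{eq:sK}
|w|^2\ge\lambda^2+\tfrac45|s|^2\ \text{ and }\ |w-1|\le c|s|
\quad\Longrightarrow\quad\|s\m K\|_\theta\le M(1.12+2.5c).
\end{align}

\textit{Step 3: the plain setting.} Proposition~\ref{prop:norm} allows $M=\sqrt e$ and $\lambda=1-2\epsilon$. By~\eqref{eq:geom} with $b=1$, we have $|w|\ge1-\epsilon$, and~\eqref{eq:sK} applies with $c=1$. Therefore
\begin{align}\label{eq:plainbounds}
\|\m G\|_\theta=\|s\m K\|_\theta\le6,\qquad\|\m R\|_\theta\le\sqrt e/\epsilon,\qquad\|\m K\|_\theta\le h:=6/\sqrt\epsilon.
\end{align}
The last bound follows from the first if $|s|\ge\sqrt\epsilon$, and from $\m K=\m J-s\m R$ otherwise.

\textit{Step 4: the shaped setting.} Here $\epsilon\le1/24$ and $k\epsilon\le4\epsilon^2\bar\ell/\delta+\epsilon\le1/19$. Proposition~\ref{prop:norm} allows $\lambda=1-4\epsilon$ and $M=\bar C^{4\epsilon/\delta}$, where $M\le e^k$ and $M^2\le\bar C$. Writing $w=s+1+\alpha-\alpha^2/(s+\alpha)$ and using~\eqref{eq:geom}, we find
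\[
|w|\ge1-3\epsilon,\qquad|w-1|\le3|s|,\qquad\|\m R\|_0\le M/\epsilon.
\]
With $b=1/k$,~\eqref{eq:geom} gives $|\psi|^2\le(1-\gamma/k)^{-1}$. So $|\psi|^r\le(1-\gamma)^{-1/2}\le1.02$ for $r\le k$, and
\[
|s(\psi^k-1)|=\frac1k\Big|\sum_{r=1}^k\psi^r\Big|\le1.02.
\]

If $|s|<6\epsilon$, then $\|\m K\|_0\le1+18M\le19M$ and $|\psi|\le6\epsilon/(1/k-\epsilon)\le1/3$. Hence $\|s\psi^k\m K\|_0\le114\epsilon M3^{-k}\le5$.

If $|s|\ge6\epsilon$, then $|s+\alpha|\ge4\epsilon$, so $|w-1|\le\frac32|s|$. By~\eqref{eq:geom} and $\epsilon^2\le|s|^2/36$, the number $g=|s+1+\alpha|$ satisfies $g^2\ge(1+\epsilon)^2+0.9|s|^2$. Thus $|w|\ge g-\epsilon\ge g/(1+\epsilon)$, which gives $|w|^2\ge1+\frac45|s|^2$. Since $\|\m W^t\m J\|_0\le1$, we may apply~\eqref{eq:sK} with $M$ and $\lambda$ both replaced by $1$. This yields $\|s\m K\|_0\le5$.

In both cases,
\begin{align}\label{eq:shapedbounds}
\|\m G\|_0\le7,\qquad\|\m K\|_0\le h:=M/\epsilon.
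\end{align}

\textit{Step 5: closing the loop.} Steps 3 and 4 show that the multipliers in~\eqref{eq:V} and~\eqref{eq:JX} are analytic on $|z|\ge\rho$, including infinity. Each is therefore a causal convolution. By Parseval's identity, its gain in $\tn\cdot$ is at most its maximum norm on $|z|=\rho$. By causality, the same holds for the norm $\tn\cdot_T$ restricted to $t\le T$.

We may assume $\tn{\m D}<\infty$, so all truncated norms are finite. From~\eqref{eq:Q} and~\eqref{eq:V},
\[
\tn{\m E}_T\le\tilde\omega\tn{\m V}_T\le(1+h)\tn{\m D}+\frac{\tilde\omega(1+7\gamma)}\rho\tn{\m E}_T.
\]
Since $\rho-\tilde\omega(1+7\gamma)\ge\omega/2-8\gamma=\omega/4$, letting $T\to\infty$ gives $\tn{\m E}\le4(1+h)\tn{\m D}/\omega$. Substitute this into~\eqref{eq:JX}. By~\eqref{eq:plainbounds} and~\eqref{eq:shapedbounds}, the resulting gains are at most
\[
\frac{\sqrt e}{\gamma\epsilon}+\frac{4h(1+h)}\omega\le\frac{210}{\omega\epsilon}
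\qquad\text{and}\qquad
\frac{3M}{\gamma\epsilon}+\frac{4.08h(1+h)}\omega\le\frac{9\bar C}{\omega\epsilon^2},
\]
respectively. These are the two values of $\Gamma$.
\end{proof}

We can now state the main upper bound.

\begin{theorem}[Consensus]\label{thm:upper}
Let $\omega\in(0,1]$, and let~\eqref{eq:mix}--\eqref{eq:Q} hold. For $t\ge1$, Algorithm~\ref{alg} with Option I satisfies
\[
\big(\E\|\m Z(t)-\bar{\m X}(0)\|_F^2\big)^{1/2}\le\frac{C+\Gamma\sqrt{n/\kappa}}\kappa\,\|\m X(0)\|_F\,\rho^t,
\]
where
\[
\rho=1-\frac{\omega\delta}{128\ell}\quad\text{in the plain setting},\qquad
\rho=1-\frac{\omega\delta_\star}{768}\quad\text{in the shaped setting}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In both settings $\rho=1-\gamma\epsilon\ge1-\delta$. The weights $\pi_i^{\theta-1}$ lie in $[1/n,1/\kappa]$, so Lemma~\ref{lem:gain} gives
\[
(\E\|\m J\m X(t)\|_F^2)^{1/2}\le\Gamma\sqrt{n/\kappa}\,\rho^t\|\m X(0)\|_F.
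\]
By induction, $\one^\top\m X(t)=\one^\top\m P(t)=\one^\top\m X(0)$. Therefore
\[
\m z_i(t)-\bar{\m x}(0)=\frac{[\m J\m X(t)]_i+(\pi_i-y_i(t))\bar{\m x}(0)}{y_i(t)}.
\]
The claim follows from $y_i(t)\ge\kappa$, $\|\m y(t)-\vpi\|\le C\sqrt n(1-\delta)^t$, and $\sqrt n\|\bar{\m x}(0)\|\le\|\m X(0)\|_F$.
\end{proof}

The plain setting proves the conjecture of~\cite{tu}, where $C$ is treated as a constant. When $\delta\bar\ell\le1$, the shaped setting attains $1-\omega\delta/768$, with no logarithmic loss. Both lower bounds use the following network.

\begin{proposition}\label{prop:net}
For each $N\ge2$, there are a doubly stochastic matrix $\m S$ and a real matrix $\m\Xi$ with $\one^\top\m\Xi=\m 0$ such that:
\begin{enumerate}
\item[(i)] $\m S$ satisfies~\eqref{eq:mix} with $\kappa=1$ whenever $\delta\le1/2$ and $2\delta(N-1)\le\ln C$;
\item[(ii)] $\m S^N\m\Xi=\m 0$, and for every polynomial $p(u)=\sum_jp_ju^j$, each row of $p(\m S)\m\Xi$ has norm $\|p\|_N:=(\sum_{j<N}|p_j|^2)^{1/2}$.
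\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $m=2^{N+1}N^2$, and call the $2m$ signed coordinate vectors of $\mathbb R^m$ letters. The agents are the words $v=(v_1,\dots,v_N)$ of mutually orthogonal letters. Row $v$ of $\m S$ is uniform on the $2(m-N)$ words $(v_2,\dots,v_N,b)$ with $b$ orthogonal to $v_1,\dots,v_N$. Each column also has $2(m-N)$ nonzero entries, so $\m S$ is doubly stochastic.

Each row of $\m S^N$ is uniform on $(2m-2N)^N$ of the $n\le(2m)^N$ words, and hence so is each column. The absolute row and column sums of $\m S^N\m J$ are thus at most $2(1-(1-N/m)^N)\le2N^2/m=2^{-N}$. This bounds its spectral norm. Since $\|\m S\|=\|\m J\|=1$,
\[
\|\m S^t\m J\|\le2^{-N\lfloor t/N\rfloor}\le(1-\delta)^{t-N+1}\le e^{2\delta(N-1)}(1-\delta)^t.
\]
This proves (i), and also strong connectivity.

Let row $v$ of $\m\Xi$ be $v_1$. For $j<N$, row $v$ of $\m S^j\m\Xi$ is $v_{j+1}$, and these vectors are orthonormal. Symmetry of the signs gives $\m S^N\m\Xi=\m 0$ and $\one^\top\m\Xi=\m 0$.
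\end{proof}

This network retains a disturbance for $N$ steps before erasing it. Compression errors can keep regenerating the disturbance, which makes the logarithm in the plain setting necessary.

\begin{theorem}[Tightness of the Plain Rate]\label{thm:plain}
Let $\omega,\delta\in(0,1/2]$ and $C\ge e$. There is a doubly stochastic $\m W$ satisfying~\eqref{eq:mix} with the following property. For every $\gamma\in(0,1]$, there are an input and compressors satisfying~\eqref{eq:Q} for which Option I with $k=\alpha=0$ has
\[
\limsup_{t\to\infty}\|\m Z(t)-\bar{\m X}(0)\|_F^{1/t}\ge1-\frac{120\,\omega\delta}\ell.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Take $\m W=\m S$ with $N=1+\lfloor\ln C/(2\delta)\rfloor\ge\ell/(4\delta)$. Then $\m Z(t)=\m X(t)$, and all inputs below have mean zero.

First let $\gamma>\omega$. Choose $\m X(0)=\m S^{N-1}\m\Xi$ and $Q(\m x)=(1+\tilde\omega)\m x$. Since $\m S\m X(0)=\m 0$, we have $\m X(t)=x_t\m X(0)$, where
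\[
x_0=1,\qquad x_1=1-\gamma(1+\tilde\omega),\qquad x_{t+2}=(x_1-\tilde\omega)x_{t+1}+\tilde\omega x_t.
\]
At $-1$, the characteristic polynomial equals $2(1-\tilde\omega)-\gamma(1+\tilde\omega)$. This is negative because $(1+\tilde\omega)^2\ge2$, so one root is $z_1<-1$. If $z_2$ is the other root, then $x_1=z_1+z_2+\tilde\omega\ne z_2$. The mode $z_1^t$ is therefore present, and the iterates diverge.

Now let $\gamma\le\omega$, and put $\tau=\frac4N\ln(40\omega/\gamma)$. The product $\gamma\tau$ increases on $(0,\omega]$, so $2\gamma\tau\le30\omega/N\le120\omega\delta/\ell$. It suffices to exhibit a rate of at least $1-2\gamma\tau$. If $\tau>1/2$, the same input without compression has rate $1-\gamma$, which suffices.

For $\tau\le1/2$, identify $\mathbb C^m$ with $\mathbb R^{2m}$ and set
\[
\nu=\frac\gamma{8\omega},\quad s=-\tau+\mathrm i\sqrt{\tau-\tau^2},\quad z=1+\gamma s,\quad w=1+s+\frac{\nu s^2}z,\quad r=|w|.
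\]
Then $|s|^2=\tau$, $|1+s|^2=1-\tau$, and $3/4\le1-\gamma\tau\le|z|\le1$. Consequently $1-5\tau/4\le r\le1-\tau/4$, and $r^N\le\nu/5\le1/40$.

Let $a_j=w^{N-j}(1-r^{2j})$, $\m F=\sum_{j=1}^Na_j\m S^{j-1}\m\Xi$, and $R=\sum_{j=0}^{N-1}r^{2j}$. The terms with $j\ge N/2$ show that every row satisfies $\|[\m F]_v\|^2\ge(1-r^N)^2R/2\ge R/4$. Also $a_0=0$ and $|a_{j-1}-wa_j|=r^{N+j-1}(1-r^2)$. Proposition~\ref{prop:net}(ii) therefore gives
\begin{align}\label{eq:pseudo}
\|[(\m S-w\m I)\m F]_v\|=r^N(1-r^2)\sqrt R\le\nu\tau\|[\m F]_v\|.
\end{align}

Define $\m B=(\m S-(1+s)\m I)\m F/s$ and $\m A=\gamma s\m F/z$. The sequences
\[
\m X(t)=z^t(\m F+\m B),\qquad\hat{\m X}(t+1)=z^t\m F,\qquad\hat{\m X}(0)=\m 0
\]
satisfy $\m X(t+1)=\m X(t)+\gamma(\m S-\m I)\hat{\m X}(t+1)$. They correspond to errors $\m E(t)=-z^t\m B$ and compressor inputs $\m V(0)=\m F+\m B$ and $\m V(t)=z^t(\m A+\m B)$ for $t\ge1$.

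It remains to check~\eqref{eq:Q}. Let $\m a,\m b,\m f$ be corresponding rows of $\m A,\m B,\m F$. By~\eqref{eq:pseudo}, $\|\m b-\m a/(8\omega)\|\le\|\m a\|/(8\omega)$. Squaring gives $2\operatorname{Re}\langle\m a,\m b\rangle\ge8\omega\|\m b\|^2$, so
\[
(1-\omega)\|\m a+\m b\|^2\ge(1-\omega)(1+8\omega)\|\m b\|^2\ge\|\m b\|^2.
\]
For $t=0$, we have $\|\m b\|\le2\nu|s|\|\m f\|/|z|\le\|\m f\|/3$, so $\|\m b\|\le\frac12\|\m f+\m b\|$. Thus every prescribed compression is admissible, and we let each compressor be the identity on all other inputs. Since $\m F+\m B\ne\m 0$, the rate is $|z|\ge1-\gamma\tau$.
\end{proof}

Noise shaping overcomes this barrier. We next show that no further linear processing improves on it.

\begin{theorem}[Lower Bound for Linear Protocols]\label{thm:lower}
Let $\omega,\delta\in(0,1/2]$ and $\bar C=C\ge1$. There is a doubly stochastic $\m W$ satisfying~\eqref{eq:mix} and~\eqref{eq:mix0} with the following property. For every $T$ and every protocol~\eqref{eq:linear}, there are a dimension $d$, an input $\m X(0)\ne\m 0$, and compressors satisfying~\eqref{eq:Q} such that
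\[
\|\m V_{T+1}-\bar{\m X}(0)\|_F\ge\frac{\delta_\star}8\exp\big(-1200\,\delta_\star(\omega T+1)\big)\|\m X(0)\|_F.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: the instance.} Put $h=\min\{\delta,2\sqrt{\delta/\ell}\}\in[\delta_\star,2\delta_\star]$, $N=\lceil h^{-2}\rceil$, and $\lambda=1-h$. Let $\m W=\lambda\m S+h\one\one^\top/n$, so that $\m W^t\m J=\lambda^t\m S^t\m J$. If $h=\delta$, then~\eqref{eq:mix} is immediate. Otherwise $\ell>8$ and $2\delta(N-1)\le\ell/2\le\ln C$, so Proposition~\ref{prop:net}(i) applies.

A round whose coefficients all vanish transmits $Q(\m 0)=\m 0$. Delete such rounds successively, which can only decrease $T$. If all output coefficients then vanish, any nonzero constant input proves the claim. We may thus assume that every $\m V_t$ has a nonzero coefficient.

Let $\m\Xi_0,\dots,\m\Xi_{T+1}$ be copies of $\m\Xi$ in disjoint blocks of coordinates. Choose
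\[
\m X(0)=\m\Xi_0,\qquad\m M_t=\omega\m V_t+\sqrt{\omega(1-\omega)}\,\nu_t\m\Xi_t,
\]
where $\nu_t$ is the norm of a row of $\m V_t$. By induction, $\m V_t=\sum_{j<t}p_{tj}(\m S)\m\Xi_j$ for some polynomials $p_{tj}$, so all its rows have the same norm. Moreover $\nu_t>0$: the last message used in $\m V_t$, or $\m X(0)$ if there is none, contributes a nonzero polynomial of degree at most $1$ in its own block. Each row of $\m M_t-\m V_t$ has squared norm $(1-\omega)^2\nu_t^2+\omega(1-\omega)\nu_t^2=(1-\omega)\nu_t^2$. Hence~\eqref{eq:Q} holds, with each compressor equal to the identity elsewhere. The input has mean zero, so the relative error is $\nu_{T+1}$.

\textit{Step 2: normalization.} Set
\[
\m Y_0=\m\Xi_0,\qquad\m Y_t=\frac{\m M_t}{\sqrt{\omega(1-\omega)}\,\nu_t}\quad(1\le t\le T),\qquad\m Y_{T+1}=\m\Xi_{T+1}+\frac{\m V_{T+1}}{\nu_{T+1}}.
\]
Replacing $\m W$ by $\lambda\m S$ in~\eqref{eq:linear} gives $\m Y_t=\m\Xi_t+\sum_{j<t}(\m B_{tj}\m I+\m B'_{tj}\m S)\m Y_j$, with $\m B,\m B'$ strictly lower triangular. Thus $\m Y_t=\sum_j\m\Phi_{tj}(\m S)\m\Xi_j$ for the polynomial matrix $\m\Phi(u)=(\m I-\m B-u\m B')^{-1}$. Extend $\|\cdot\|_N^2$ to matrices of power series by summing over entries. The row norms of $\m Y_t-\m\Xi_t$ give
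\begin{align}\label{eq:power}
\|\m\Phi-\m I\|_N^2=\frac{\omega T}{1-\omega}+1\le2\omega T+1,
\end{align}
where the last row contributes $1$.

Let $g=\m\Phi_{T+1,0}$. On a constant input with the admissible compressor $Q(\m x)=\omega\m x$, the same recursion holds with $\m S$ replaced by $1/\lambda$ and without $\m\Xi_1,\dots,\m\Xi_{T+1}$. The output is then $\nu_{T+1}g(1/\lambda)\m X(0)$. Either this instance has relative error at least $1/2$, and we are done, or
\begin{align}\label{eq:large}
\nu_{T+1}|g(1/\lambda)|\ge1/2.
\end{align}

\textit{Step 3: average growth of $g$.} Take $\chi\in\mathbb C$ with $|\chi|=1/(2\sqrt N)$. Add $\chi$ to entry $(0,T+1)$ of $\m B'$, call the result $\m B'_\chi$, and put $\m A=\m\Phi(0)\m B'_\chi$. The rank-one update formulas give $\det(\m I-u\m A)=1-\chi ug(u)$ and
\[
\m\Phi_\chi(u):=(\m I-\m B-u\m B'_\chi)^{-1}=\sum_{j\ge0}u^j\m A^j\m\Phi(0)=\m\Phi+\frac{\chi u}{1-\chi ug}\,\m\Phi_{\cdot,0}\,\m\Phi_{T+1,\cdot}.
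\]
Let $|p|_1$ be the sum of the moduli of the first $N$ coefficients of $p$. This seminorm is submultiplicative, with $|p|_1\le\sqrt N\|p\|_N$ and $\|pp'\|_N\le|p|_1\|p'\|_N$. Since $\|g\|_N\le1$, we get $|\chi u/(1-\chi ug)|_1\le1/\sqrt N$. The column and the row in the last display have squared norms at most $2\omega T+2$ and $2$. Hence $\|\m\Phi_\chi-\m\Phi\|_N^2\le4\omega T+4$, and~\eqref{eq:power} yields
\[
\|\m\Phi_\chi-\m I\|_N^2\le H:=12(\omega T+1).
\]

Fix $r\ge1$ and $1\le j<N$, and put $\m L=r^j\m A^j$. The matrix $\m\Phi(0)$ is unit lower triangular, and $\ln\det\m P\le\operatorname{tr}(\m P-\m I)$ for positive definite $\m P$. Therefore
\begin{align*}
\ln\det(\m I+\m L^*\m L)&=\ln\det\big(\m\Phi(0)^*(\m I+\m L^*\m L)\m\Phi(0)\big)\\
&\le\|\m\Phi(0)-\m I\|_F^2+r^{2j}\|\m A^j\m\Phi(0)\|_F^2\le r^{2j}H.
\end{align*}
By Weyl's inequality, the product of the moduli of any $l$ eigenvalues of $\m L$ is at most the product of its $l$ largest singular values. That product is at most $\det(\m I+\m L^*\m L)^{1/2}$. If $\lambda_i$ are the eigenvalues of $\m A$, Jensen's formula now gives
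\[
\frac1{2\pi}\int_0^{2\pi}\ln\big|1-\chi re^{\mathrm i\vartheta}g(re^{\mathrm i\vartheta})\big|\,d\vartheta=\sum_i\ln^+(r|\lambda_i|)\le\frac{r^{2j}H}{2j}.
\]
Average over the phase of $\chi$, using Jensen's formula again. For $\varphi(u)=ug(u)/(2\sqrt N)$, this gives
\begin{align}\label{eq:mean}
I(r):=\frac1{2\pi}\int_0^{2\pi}\ln^+|\varphi(re^{\mathrm i\vartheta})|\,d\vartheta\le\frac{r^{2j}H}{2j}.
\end{align}

\textit{Step 4: evaluation at $1/\lambda$.} Taking $j=N-1$ and $j=1$ in~\eqref{eq:mean} gives $I(1)\le H/N\le h^2H$ and $I(4)\le8H$. Since $\ln|\varphi|$ is subharmonic, the Poisson bound in the disk of radius $4$ gives $\ln|\varphi|\le3I(4)\le24H$ on $|u|=2$.

Let $U\ge0$ be the bounded harmonic function on $|u|>1$ with boundary values $\ln^+|\varphi|$. The Poisson kernel gives $U(u)\le\frac{|u|+1}{|u|-1}I(1)$. By the maximum principle, $\ln|\varphi(u)|\le U(u)+24H\log_2|u|$ on $1\le|u|\le2$. As $\log_2(1/\lambda)\le2h$,
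\[
\ln|\varphi(1/\lambda)|\le\frac2hI(1)+48hH\le50hH.
\]
By~\eqref{eq:large}, $\nu_{T+1}\ge e^{-50hH}/(4\sqrt N)$. The claim follows from $\sqrt N\le2/h$ and $\delta_\star\le h\le2\delta_\star$.
\end{proof}

The network in Theorem~\ref{thm:lower} does not depend on $T$, and the prefactor in Theorem~\ref{thm:upper} does not depend on $d$. Together, they show that the optimal worst-case exponent is $\Theta(\omega\delta_\star)$. In particular, a linear protocol can guarantee an exponent of order $\omega\delta$ precisely when $\delta\bar\ell=O(1)$.

We now turn to Problem~\eqref{eq:opt}. For the rest of this section, we run Option II in the plain setting, from $\m X(0)=\m 0$ as in~\cite{tu}. The agents first exchange only their scalars for $t_0=\lceil\delta^{-1}\ln(2C\sqrt n/\kappa)\rceil$ rounds, so that $\m y(0)=\m W^{t_0}\one$. We take
\begin{align}\label{eq:eta}
0<\eta\le\frac1{10L\Lambda},\qquad\Lambda:=\frac{1700\,\ell}{\omega\delta\kappa}.
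\end{align}

\begin{lemma}\label{lem:opt}
Let $\Psi_t=\frac1n\E\|\m Z(t+1)-\bar{\m X}(t)\|_F^2$ and $b_t=\frac1n\sum_i\E\|\nabla f_i(\bar{\m x}(t))\|^2$. Under Assumptions~\ref{as:var}--\ref{as:smooth} and~\eqref{eq:eta}, for all $T\ge1$ and $p\in[1-\gamma\epsilon,1]$,
\[
\sum_{t<T}p^{-t}\Psi_t\le2\eta^2\Lambda^2\sum_{t<T}p^{-t}(\sigma^2+2b_t).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
All second moments are finite by induction. Setting $\m D(t)=\m 0$ for $t>T$ changes no iterate up to time $T$. Take $\rho=\sqrt p$, and let $\tn\cdot_F$ be the sequence norm built from the Frobenius norm. The choice of $t_0$ gives $\|\m y(t)-\vpi\|\le\frac\kappa2(1-\delta)^t$, so $y_i(t)\ge\max\{\kappa,\pi_i/2\}$. For $t\ge1$,
\[
\m z_i(t)-\bar{\m x}(t-1)=\frac{[\m J(\m X(t)-\m D(t))]_i}{y_i(t)}+\frac{\pi_i-y_i(t)}{y_i(t)}\bar{\m x}(t-1).
\]
We have $y_i(t)^{-2}\le4\kappa^{-1-\theta}\pi_i^{\theta-1}$, $\pi_i^{\theta-1}\le\kappa^{\theta-1}$, and $\|\m J\|_\theta\le\sqrt e$. By Lemma~\ref{lem:gain}, the first term has $\tn\cdot_F$ norm at most $2(\Gamma+\sqrt e)\tn{\m D}_F/\kappa$.

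At time $t$, the second term has Frobenius norm at most $\frac12\sum_{j<t}(1-\delta)^{t-j}\|\m D(j)\|_F$. By Young's convolution inequality and $\rho\ge1-\delta/2$, its sequence norm is at most $\tn{\m D}_F/\delta$. The two constants sum to at most $\Lambda$, so
\[
\sum_{t<T}p^{-t}\Psi_t\le\frac{\Lambda^2}n\sum_{t<T}p^{-t}\E\|\m D(t+1)\|_F^2\le\eta^2\Lambda^2\sum_{t<T}p^{-t}(\sigma^2+2L^2\Psi_t+2b_t).
\]
By~\eqref{eq:eta}, the terms in $\Psi_t$ can be absorbed on the left.
\end{proof}

Lemma~\ref{lem:opt} replaces a uniform gradient bound by quantities that the descent inequalities can absorb.

\begin{theorem}[Smooth and (Strongly) Convex Stochastic Optimization]\label{thm:cvx}
Let Assumptions~\ref{as:var}--\ref{as:cvx} and~\eqref{eq:eta} hold. With $p=1-\eta\mu/2$ and $S_T=\sum_{t<T}p^{-t}$,
\[
\E f\Big(\frac1{S_T}\sum_{t<T}p^{-t}\bar{\m x}(t)\Big)-f^\star\le\frac{2p\|\m x^\star\|^2}{\eta S_T}+\frac{2\eta\sigma^2}n+12L\eta^2\Lambda^2(\sigma^2+4\zeta_\star^2).
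\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Let $r_t=\E\|\bar{\m x}(t)-\m x^\star\|^2$, $e_t=\E f(\bar{\m x}(t))-f^\star$, and $\m g_t=\frac1n\sum_i\nabla f_i(\m z_i(t+1))$. The mean moves by $-\eta\m g_t$ plus centered noise of variance at most $\eta^2\sigma^2/n$. As in~\cite{tu}, smoothness and convexity at the points $\m z_i(t+1)$ give
\[
\E\|\m g_t\|^2\le2L^2\Psi_t+4Le_t,\qquad\E\langle\m g_t,\bar{\m x}(t)-\m x^\star\rangle\ge e_t+\frac\mu4r_t-\frac{L+\mu}2\Psi_t.
\]
Since $\eta\le1/(4L)$ and $\mu\le L$, expanding the square yields
\[
r_{t+1}\le pr_t-\eta e_t+\eta^2\sigma^2/n+3\eta L\Psi_t.
\]
Smoothness and convexity also give $b_t\le2\zeta_\star^2+4Le_t$, and~\eqref{eq:eta} gives $p\ge1-\gamma\epsilon$. Multiply by $p^{-t}/\eta$, sum, and apply Lemma~\ref{lem:opt}:
\[
(1-48\eta^2L^2\Lambda^2)\sum_{t<T}p^{-t}e_t\le\frac{pr_0}\eta+S_T\Big(\frac{\eta\sigma^2}n+6L\eta^2\Lambda^2(\sigma^2+4\zeta_\star^2)\Big).
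\]
The factor on the left is at least $1/2$, and Jensen's inequality completes the proof.
\end{proof}

For $\mu>0$ and $T$ large enough that $\eta=4\ln T/(\mu T)$ satisfies~\eqref{eq:eta}, the bound is $8\sigma^2\ln T/(\mu nT)+O(\ln^2T/T^2)$. Removing the gradient bound matters here, because no strongly convex function on $\mathbb R^d$ has bounded gradients.

\begin{theorem}[Smooth and Non-Convex Stochastic Optimization]\label{thm:ncvx}
Under Assumptions~\ref{as:var},~\ref{as:smooth},~\ref{as:het} and~\eqref{eq:eta},
\[
\frac1T\sum_{t<T}\E\|\nabla f(\bar{\m x}(t))\|^2\le\frac{4(f(\m 0)-f^\star)}{\eta T}+\frac{2\eta L\sigma^2}n+4L^2\eta^2\Lambda^2(\sigma^2+2\zeta^2).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ncvx}]
Keep $e_t$ and $\m g_t$, and let $a_t=\E\|\nabla f(\bar{\m x}(t))\|^2$. Smoothness gives $\E\|\m g_t-\nabla f(\bar{\m x}(t))\|^2\le L^2\Psi_t$, and therefore
\[
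e_{t+1}\le e_t-\frac\eta2a_t-\frac\eta2(1-\eta L)\E\|\m g_t\|^2+\frac{\eta L^2}2\Psi_t+\frac{\eta^2L\sigma^2}{2n}.
\]
Drop the term in $\m g_t$, sum, and use Lemma~\ref{lem:opt} with $p=1$ and $b_t\le\zeta^2+a_t$:
\[
(1-4\eta^2L^2\Lambda^2)\sum_{t<T}a_t\le\frac{2e_0}\eta+\frac{T\eta L\sigma^2}n+2TL^2\eta^2\Lambda^2(\sigma^2+2\zeta^2).
\]
The factor on the left is again at least $1/2$.
\end{proof}

For $\eta=\sqrt{n/T}/L$ and $T\ge100n\Lambda^2$, Theorems~\ref{thm:cvx} and~\ref{thm:ncvx} have leading term $O(1/\sqrt{nT})$. The network enters through the $n/T$ term. For $\beta=\Theta(1)$, its coefficient improves from order $C^4G^2/(\omega^2\delta^4\kappa^2)$ in~\cite{tu}, where $G$ is the gradient bound, to order $\ell^2(\sigma^2+\zeta^2)/(\omega^2\delta^2\kappa^2)$. In the convex case, $\zeta_\star$ replaces $\zeta$.

\section{Conclusions}\label{sec:conclusion}

For $\omega,\delta\le1/2$, optimally tuned compressed push-sum has worst-case exponent $\Theta(\omega\delta/\ell)$. The best linear protocol has exponent $\Theta(\omega\min\{\delta,\sqrt{\delta/\bar\ell}\})$, and local noise shaping attains it. The same analysis gives stochastic optimization guarantees without bounded gradients, which we do not claim to be optimal. Our lower bounds use large networks and adversarial compressors, and they do not cover nonlinear protocols or agent-specific routing. Sharp rates for particular compressors, and for networks of a prescribed size, remain open.

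\begin{thebibliography}{99}\small
\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' \emph{FOCS}, 2003.
\bibitem{choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' \emph{ICML}, 2019.
\bibitem{zhang} J. Zhang, K. You, and L. Xie, ``Innovation compression for communication-efficient distributed optimization with linear convergence,'' arXiv:2105.06697, 2021.
\bibitem{yang} S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.
\bibitem{motef} R. Islamov, Y. Gao, and S. U. Stich, ``Towards faster decentralized stochastic optimization with communication compression,'' arXiv:2405.20114, 2024.
\bibitem{cedef} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
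\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' arXiv:2206.03665, 2022.
\bibitem{liang} L. Liang, X. Huang, R. Xin, and K. Yuan, ``Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm,'' \emph{SIAM J. Optim.}, vol. 35, 2025.
\bibitem{taheri} H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani, ``Quantized decentralized stochastic learning over directed graphs,'' \emph{ICML}, 2020.
\bibitem{song} Z. Song, L. Shi, S. Pu, and M. Yan, ``Compressed gradient tracking for decentralized optimization over general directed networks,'' arXiv:2106.07243, 2021.
\bibitem{liao} Y. Liao, Z. Li, S. Pu, and T.-H. Chang, ``A robust compressed push-pull method for decentralized nonconvex optimization,'' arXiv:2408.01727, 2024.
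\bibitem{tu} M. T. Toghani and C. A. Uribe, ``On arbitrary compression for decentralized consensus and stochastic optimization over directed networks,'' arXiv:2204.08160, 2022.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{sw} E. M. Stein and G. Weiss, ``Interpolation of operators with change of measures,'' \emph{Trans. Amer. Math. Soc.}, vol. 87, 1958.
\bibitem{gunturk} C. S. G\"unt\"urk, ``One-bit sigma-delta quantization with exponential accuracy,'' \emph{Comm. Pure Appl. Math.}, vol. 56, 2003.
\bibitem{easgd} S. Zhang, A. Choromanska, and Y. LeCun, ``Deep learning with elastic averaging SGD,'' \emph{NeurIPS}, 2015.
\bibitem{bff} J. M. Brunat, M. A. Fiol, and M. L. Fiol, ``Digraphs on permutations,'' \emph{Discrete Math.}, vol. 174, 1997.
\bibitem{bmf} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Automat. Control}, vol. 52, 2007.
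\end{thebibliography}

\end{document}
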